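# MAXIMUM ENTROPY AND DIVISIVE NORMALIZATION IN STEERABLE NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In linear blind source separation, Maximum Entropy (ME) tolerates a wrong guess of the source densities. A separating matrix is a critical point of the output entropy as soon as the gain and bias of each output have settled. We ask which nonlinear demixing models have this property for all sources with smooth, compactly supported densities.

We answer the question for smooth models with $N\ge2$ outputs that are steerable: each output neuron has weights of its own that can tilt its gradient in every direction. Suppose that only these weights are trained. Then some regular finite-parameter family of output activations gives the property if and only if the neurons are locally ratios of affine functions of $N$ common features. In that case the fixed activation arctan suffices. For every other fixed sigmoid, the denominators must be frozen.

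We also determine which hidden weights may be trained in addition. Layered networks with freely trained square weight matrices and a nonlinear hidden activation never have the property. We give a counterexample to the stationarity theorem of Theis and Lang for such networks.

## 1. INTRODUCTION

Blind source separation (BSS) seeks independent sources behind an observed mixture. Minimal Mutual Information (MMI), proposed by Comon [1], measures the dependence of the outputs directly and therefore needs their densities. Maximum Entropy (ME), proposed by Bell and Sejnowski [2], passes the outputs through sigmoids and maximizes the joint entropy. This amounts to maximum likelihood with source densities guessed in advance [3].

For linear mixtures, a wrong guess is known not to displace the solutions. Yang and Amari [4] showed that at a separating matrix for centered sources, ME changes only the scales of the outputs. Related results are due to Pham and Garat [5] and to Amari and Cardoso [6], and a version for several linear views is given in [7]. In econometrics, Newey and Steigerwald [8] showed that free location and scale parameters protect conditional location-scale models against a wrong density.

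Less is known for nonlinear mixtures. Yang, Amari and Cichocki [9] derived ME and MMI algorithms for two-layer networks. Taleb and Jutten [10] stressed the need for accurate score estimates in post-nonlinear mixtures, and Almeida [11] adapts the output activations along with the network. Theis and Lang [12], see also [13], stated an extension of the Yang–Amari theorem to layered networks. More recent robustness results [14] concern a wrongly specified mixing function. We know of no attempt to determine the nonlinear models for which the Yang–Amari theorem is true.

We do this for all models whose output neurons can be steered separately. The answer excludes the usual layered networks, and the theorem of [12] turns out to be false. But it is larger than the linear model: it consists of ratios of affine functions. These are a linear form of divisive normalization, a standard model of neural computation [15], variants of which have been used for density modeling [16]. Whether the denominators can be learned depends on the output sigmoid, and arctan is the only fixed sigmoid that permits it.

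## 2. THE MODEL

Throughout, $N\ge2$ and all maps are $C^\infty$. A **demixing model** is a family
$$f_w(x)=\big(f_1(v,w_1,x),\dots,f_N(v,w_N,x)\big),\qquad w=(v,w_1,\dots,w_N),$$
of diffeomorphisms of an open set $\Omega\subset\mathbb R^N$ onto their images. The vectors $v,w_1,\dots,w_N$ range independently over finite-dimensional open balls. We call $f_i$ a **neuron**, $w_i$ its **private weights**, and $v$ the **hidden weights**. The latter may be absent.

The model is **steerable** if, for all $i$, $v$ and $x$, the map
$$w_i\longmapsto [df_i(x)]\in\mathbb{RP}^{N-1}$$
is a submersion. Any model ending in a freely trained weight matrix is steerable, with the rows of that matrix as private weights.

A **sigmoid** is a bounded function on $\mathbb R$ with positive derivative. An **output family** is a smooth family of sigmoids
$$g_\theta(t)=g(\eta,at+b),\qquad \theta=(\eta,a,b),$$
with **gain** $a>0$, **bias** $b\in\mathbb R$, and finitely many shape parameters $\eta$ ranging over an open set. If $\eta$ is absent, we speak of a **fixed sigmoid**; its gain and bias are still trained. Fixed sigmoids that differ by affine changes of argument and value are identified.

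Put $L_\theta=\log g_\theta'$. The partial derivatives of $L_\theta$ with respect to $\theta$ are the **scores**. The family is **regular** if, at each $\theta$, every nontrivial linear combination of the scores takes both signs. This holds in the usual situation where the scores are linearly independent and have mean zero under the density proportional to $g_\theta'$.

Every fixed sigmoid is regular. Indeed, a combination of its scores has the form $(ug_\theta')'/g_\theta'$ with $u\ne0$ affine. If it had one sign, $ug_\theta'$ would be monotone and hence bounded away from zero near $+\infty$ or $-\infty$. Then $g_\theta'$ would not be integrable.

A **source vector** at $w$ is a random vector $S$ whose components are independent and have smooth densities, and whose support lies in a compact box inside $f_w(\Omega)$. The **mixed vector** is $X=f_w^{-1}(S)$, so $w$ is a solution of MMI. With $X$ held fixed, ME maximizes
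$$H(w,\theta_1,\dots,\theta_N)=H(X)+E\log|\det Df_w(X)|+\sum_iE\,L_{\theta_i}\big(f_i(v,w_i,X)\big).\tag{1}$$

We call a random variable **settled** at $\theta$ if all scores have mean zero under its law. Thus $\partial H/\partial\theta_i=0$ at $w$ means that $S_i$ is settled at $\theta_i$.

## 3. THE MAIN THEOREM

We first isolate the property of the linear model that is to be generalized.

**Definition 3.1.** *ME is **faithful** for a demixing model and an output family if $\partial H/\partial w=0$ whenever $S$ is a source vector at $w$ and each $S_i$ is settled at $\theta_i$.*

So ME may reshape the individual outputs through $\theta$, but once it has done so, it must leave separating weights alone. Parameters meant only to reshape one output should be counted in $\theta$.

**Definition 3.2.** *A demixing model is a **ratio model** if every point $(w,x)$ has a neighborhood on which*
$$f_i=\frac{\ell_i(\phi(x))}{m_i(\phi(x))},\qquad i=1,\dots,N.$$
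*Here $\phi$ is a chart that does not depend on the weights, and $\ell_i,m_i$ are affine functions on $\mathbb R^N$ whose coefficients may depend on $(v,w_i)$. The denominators are **frozen** if the $m_i$ can be chosen independent of the weights.*

The basic example is
$$y_i=\frac{w_i\cdot x+b_i}{1+c_i\cdot x},\qquad i=1,\dots,N,\tag{2}$$
on a domain where this map is a diffeomorphism. The vectors $c_i$ may all differ, so even frozen denominators are more than a common preprocessing of the data.

**Theorem 3.3.** *For a steerable model without hidden weights, the following are equivalent.*

*(a) ME is faithful for some regular output family.*

*(b) ME is faithful for the fixed sigmoid arctan.*

*(c) The model is a ratio model.*

*For any fixed sigmoid other than arctan, ME is faithful if and only if the model is a ratio model with frozen denominators.*

Hidden weights are treated in section 5.

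The theorem concerns critical points, but it also yields maxima. Suppose that a separating point of (2) is a nondegenerate maximum in $(w_i,b_i)_i$ for a fixed sigmoid when $c=0$, which is the linear case. Then it remains one for the same sources and all small frozen $c$. It is exactly critical by the theorem, and its Hessian depends continuously on $c$.

## 4. PROOF OF THE MAIN THEOREM

A dot denotes the derivative in some direction of weight space. The corresponding **velocity field** is $V=\dot f_w\circ f_w^{-1}$, a function of the outputs $y$. Differentiating (1) gives
$$\dot H=\sum_iE\big[\partial_iV_i(S)+L'_{\theta_i}(S_i)V_i(S)\big].\tag{3}$$
The $i$-th term is the mean of the operator
$$\mathcal A_\theta u=u'+L_\theta'u=(ug_\theta')'/g_\theta',$$
with $\theta=\theta_i$, applied to $V_i$ in its $i$-th variable. The scores of gain and bias span the same space as $\mathcal A_\theta1$ and $\mathcal A_\theta t$.

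**Lemma 4.1.** *For each regular output family there is a number $k\in\{2,3\}$ such that ME is faithful for a demixing model if and only if*
$$\partial_i^kV_i=0\quad\text{for all $i$ and all velocity fields $V$.}\tag{4}$$
*A fixed sigmoid has $k=3$ if and only if it is arctan.*

The sufficiency of (4) for $k=2$ is the mechanism behind [4], [5] and [8]. The bound $k\le3$ comes from Lie's classical argument on finite-dimensional algebras of vector fields on the line. The role of arctan reflects the Möbius equivariance of Cauchy likelihoods studied by McCullagh [17].

*Proof.* Let $\mathfrak a$ be the space of polynomials $u$ such that $\mathcal A_\theta u$ is a combination of the scores at every $\theta$. It contains $1$ and $t$. It is finite-dimensional, because $\mathcal A_\theta$ has a kernel of dimension at most one.

The scores are linearly independent. Hence each $u\in\mathfrak a$ defines a smooth vector field $\xi_u$ on the parameter space by $\xi_uL_\theta=\mathcal A_\theta u$. For $u,\tilde u\in\mathfrak a$ we get
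$$[\xi_u,\xi_{\tilde u}]L_\theta=\tilde u\,(\mathcal A_\theta u)'-u\,(\mathcal A_\theta\tilde u)'=\mathcal A_\theta(\tilde uu'-u\tilde u'),$$
so $\tilde uu'-u\tilde u'\in\mathfrak a$. If $\mathfrak a$ contained both $t^2$ and $t^3$, it would therefore contain all powers. So the least $k$ with $t^k\notin\mathfrak a$ is $2$ or $3$.

For a fixed sigmoid, $t^2\in\mathfrak a$ means that $ug'$ is constant for some polynomial $u$ of degree two. This says that $g$ is arctan.

Assume (4). On the box containing the sources, $V_i$ is a polynomial of degree less than $k$ in $y_i$. Conditionally on the other sources, the $i$-th term of (3) is thus the mean of a combination of scores. It vanishes because $S_i$ is settled and independent of the other sources.

For the converse, choose $\theta$ at which $\mathcal A_\theta t^k$ is not a combination of scores. We construct a random variable $T$, settled at $\theta$ and with a smooth, compactly supported density, such that
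$$c:=E\,(\mathcal A_\theta t^k)(T)\ne0 .$$
The integrals of the score vector against nonnegative test functions form a convex cone. By regularity this cone lies in no half-space, so it is the whole space. Hence there is a settled smooth density of compact support that is positive on any prescribed bounded interval $J$. Take $J$ so large that the scores and $\mathcal A_\theta t^k$ are linearly independent on it. If necessary, add a small test function on $J$ that is orthogonal to the scores but not to $\mathcal A_\theta t^k$, and normalize. This gives $T$.

Now fix $w$, a point $y\in f_w(\Omega)$ and an index $i$. Put $\epsilon_i=\epsilon$ and $\epsilon_j=\epsilon^2$ for $j\ne i$. With independent copies $T_j$ of $T$, let
$$S_j=y_j+\epsilon_jT_j .$$
For small $\epsilon$ this is a source vector. Each $S_j$ is settled for the sigmoid $g_\theta((t-y_j)/\epsilon_j)$, which belongs to the family.

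Expand $V_j$ in its $j$-th variable. Terms of degree less than $k$ contribute nothing, so the $j$-th term of (3) equals
$$\frac{c}{k!}\,\epsilon_j^{k-1}\big(\partial_j^kV_j(y)+O(\epsilon)\big).$$
Therefore $\dot H=\frac c{k!}\epsilon^{k-1}\partial_i^kV_i(y)+O(\epsilon^k)$, and faithfulness gives (4). ∎

An **$i$-curve** is a curve along which all neurons other than $f_i$ are constant. Condition (4) says that $\dot f_i$ is a polynomial of degree less than $k$ in $f_i$ along every $i$-curve.

These curves do not depend on $w_i$. In a steerable model, their direction at a given point is a submersive function of the other private weights. In particular, their directions fill an open set.

**Lemma 4.2.** *Suppose that a steerable model without hidden weights satisfies $\partial_i^3V_i=0$ for one index $i$ and all velocity fields. Then each point of $\Omega$ has a chart $\phi_i$ in which all the functions $f_i(w_i,\cdot)$ are ratios of affine functions and all $i$-curves are straight.*

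This is the geometric core of the argument. We prove it in section 7 and now deduce the theorem. The implication (b)⇒(a) is trivial.

*(c)⇒(b).* Work in the chart $z=\phi(x)$ and normalize $m_i(z^0)=1$ at some point. The coefficients of $\ell_i$ and $m_i$ are then smooth in the weights, being determined by the 2-jet of $f_i$ at $z^0$.

The level sets of ratios are hyperplanes, so the $i$-curves are straight. On such a line $\ell_i/m_i$ is not constant, so $\ell_i,m_i$ form a basis of the affine functions on it. Consequently:

$(*)$ A function $Q/m_i^2$ is a polynomial of degree at most two in $f_i$ along an $i$-curve if and only if $Q$ is a polynomial of degree at most two on that line.

This applies to
$$\dot f_i=(\dot\ell_im_i-\ell_i\dot m_i)/m_i^2,$$
so (4) holds with $k=3$. If the denominators are frozen, $\dot f_i=\dot\ell_i/m_i$ is affine in $f_i$ along the line, so (4) holds with $k=2$.

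*(a)⇒(c).* Lemma 4.1 gives $\partial_i^3V_i=0$ for all $i$, and Lemma 4.2 provides charts $\phi_1,\dots,\phi_N$. We show that they differ by projective maps.

Let $\nabla^i$ be the flat connection of $\phi_i$, fix $j\ne1$, and put $\Delta=\nabla^1-\nabla^j$. Let $e$ be tangent to a 1-curve, and let $\xi=df_j$ for the same weights. The curve is straight in $\phi_1$ and $f_j$ is constant on it, so $\nabla^1df_j(e,e)=0$. The level sets of $f_j$ are hyperplanes in $\phi_j$, so $\nabla^jdf_j(e,e)=0$ as well. Hence
$$\xi(\Delta(e,e))=0 .$$

By steerability, these pairs $([\xi],[e])$ fill an open subset of the connected analytic manifold $\{\xi(e)=0\}$. The identity therefore holds on the whole manifold, which means that $\Delta(e,e)$ is a multiple of $e$ for every $e$. So the two charts have the same straight lines.

A diffeomorphism between connected open subsets of $\mathbb R^N$, $N\ge2$, that takes segments into lines is projective. This is the local fundamental theorem of projective geometry [19]. Thus all neurons are ratios in $\phi_1$.

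*Frozen denominators.* Suppose finally that (4) holds with $k=2$. Along an $i$-curve, $\dot f_i$ is affine in $f_i$, so $f_i''/f_i'$ does not depend on $w_i$. On a line with direction $e$ we have
$$f_i''/f_i'=-2\,dm_i(e)/m_i .$$
The directions $e$ fill an open set, so $d\log|m_i|$ does not depend on $w_i$. The normalized denominator is therefore frozen. Together with Lemma 4.1, this completes the proof of Theorem 3.3. ∎

## 5. GENERALIZATIONS

Hidden weights could move the chart in which the neurons are ratios. The next theorem says how far this is possible. A vector field is **projective** if it has the form $Z(z)=a+Bz+(c\cdot z)z$.

**Theorem 5.1.** *Consider a steerable model with hidden weights.*

*(i) For a fixed sigmoid other than arctan, ME is faithful if and only if the model is a ratio model with frozen denominators.*

*(ii) ME is faithful for some regular output family if and only if it is faithful for arctan. This happens exactly when, locally, there is a smooth family of charts $z=\phi_v(x)$ in which all neurons are ratios of affine functions, and for each $v$ the fields $Z=\dot\phi_v\circ\phi_v^{-1}$ satisfy one of the following conditions.*

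*(A) Every $Z$ is projective.*

*(B) After a projective change of chart, every neuron is a Möbius function of an affine function of $z$, and every $Z$ is polynomial of degree at most two.*

A projective motion only changes the coefficients of the ratios, so (B) is the new case. An example is $y=W\tanh(x+v)$, for which $Z=(1-z_j^2)\partial_j$. For this model ME is faithful with arctan outputs, but not with logistic outputs.

*Proof.* If ME is faithful, apply Theorem 3.3 for each fixed $v$. The construction in section 7 gives charts $\phi_v$ that depend smoothly on $v$.

(i) Sufficiency follows as in section 4. For necessity, fix $i$ and change $\phi_v$ projectively so that $m_i=1$. A change of $v$ then gives $\dot f_i=\dot\ell_i+d\ell_i(Z)$. By (4),
$$d\ell_i\big(D^2Z(e,e)\big)=0$$
for the directions $e$ of the $i$-curves. The directions of $d\ell_i$ and $e$ vary independently over open sets, so $Z$ is affine. Hence the space of affine functions of $\phi_v$ does not depend on $v$. For each $i$, the chart and denominator found at one value of $v$ thus serve for all nearby values.

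(ii) Suppose that charts $\phi_v$ are given. For a neuron $f=\ell/m$ put $\omega=m\,d\ell-\ell\,dm$. Changes of the coefficients satisfy (4) with $k=3$, as in section 4. The motion of the chart contributes $df(Z)=\omega(Z)/m^2$. By $(*)$ and steerability, (4) with $k=3$ is therefore equivalent to
$$\omega(Z)\text{ is a polynomial of degree at most two, for every neuron and every }Z.\tag{5}$$
Direct substitution shows that (A) implies (5). In the chart of (B), every $\omega$ has constant coefficients, so (B) implies (5) too.

Conversely, assume (5). The forms $\omega$ of the $N$ neurons at one weight vector are pointwise independent, so $Z$ is rational by Cramer's rule. Regard it as a rational vector field on $\mathbb{CP}^N$. A field without poles is projective. So if (A) fails, some $Z$ has an irreducible polar hypersurface $\Pi$. Off a proper algebraic subset of $\Pi$, the leading coefficient of the pole defines a direction $R(z)$ in $\mathbb{CP}^N$.

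Let $P$ be a level hyperplane of a neuron $\ell/m$, and let $B=\{\ell=m=0\}\subset P$, in homogeneous coordinates. By (5), $df(Z)$ is regular where $m\ne0$. Hence $R(z)$, where defined, is tangent to $P$ at every point of $(P\cap\Pi)\setminus B$.

For a hyperplane, containing both $z$ and the direction $R(z)$ imposes two conditions. So for a generic hyperplane $P$, the points of $P\cap\Pi$ at which $R$ is undefined or tangent to $P$ form a set of dimension at most $N-3$ (empty if $N=2$). But $P\cap\Pi$ has pure dimension $N-2$. By steerability, generic hyperplanes occur as level sets for a dense set of private weights, and for these we conclude that $P\cap\Pi=B$.

A generic hyperplane section is reduced and has the same degree as $\Pi$. Thus $\Pi$ is a hyperplane, and by continuity it contains the sets $B$ of all neurons. These sets are real and not all equal, so they span $\Pi$, which is therefore real. It misses the domain of the chart, since $Z$ is smooth there.

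Send $\Pi$ to infinity. Every neuron becomes a Möbius function of an affine function, and the forms $\omega$ become constant. They span all covectors, so (5) gives (B). ∎

We now turn to ordinary layered networks, with square or wider hidden layers.

**Corollary 5.2.** *Suppose that ME is faithful for some regular output family.*

*(i) Let $f_w=W^{(n)}\circ h^{(n-1)}\circ\dots\circ h^{(1)}\circ W^{(1)}$, with componentwise activations and square matrices ranging over open sets. Then every hidden activation has zero second derivative at all arguments that occur.*

*(ii) Let $f_w=Wz(x)$, with fixed features $z_1,\dots,z_M$ and $W$ ranging over an open set. Then $1,z_1,\dots,z_M$ locally span a space of dimension $N+1$.*

*Proof.* (i) Let $z$ be the output of the last hidden layer, and let $Z(z)$ be its velocity under a change of earlier weights. Then
$$\partial_i^3V_i=\xi\big(D^3Z(e,e,e)\big),$$
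where $\xi$ is the $i$-th row of $W^{(n)}$ and $e$ is the $i$-th column of its inverse. Varying $W^{(n)}$ and using Lemma 4.1 gives $D^3Z=0$.

Let $\chi_j$ be the local inverse of $h^{(n-1)}_j$. Adding a multiple of row $l$ of $W^{(n-1)}$ to row $j\ne l$ produces
$$Z=\frac{\chi_l(z_l)}{\chi_j'(z_j)}\,\partial_j .$$
So both $\chi_j$ and $1/\chi_j'$ are locally polynomials for every $j$, and $\chi_j$ is affine. Merge this layer with the last one and repeat.

(ii) In the chart of Theorem 3.3, an open set of linear combinations of the features consists of ratios of affine functions. So each feature is rational. The polar divisor in $\mathbb{CP}^N$ of a generic combination is the maximum of the polar divisors of the features, and it must have degree one. Hence the features are ratios with a common denominator, and the span has dimension at most $N+1$. Equality holds because $f_w$ is a diffeomorphism. ∎

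Theorem 3.2 of [12] asserts that, for centered sources, the entropy of a square layered network is stationary at the true demixing in all off-diagonal weight directions. The following example contradicts this. The gap is in section 7 of [12], where the matrix $Q$ depends on the sources but is taken out of the integrals as a constant.

**Example 5.3.** Let $N=2$, take the output activation $\tanh$ with gain one and bias zero, and put
$$y=\frac1{2\delta}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\tanh(Wx).$$
At $W=I$ the hidden outputs are $z=\delta(y_1+y_2,\,y_1-y_2)$. The velocity field of the off-diagonal weight $W_{12}$ is
$$V_1=V_2=\frac{(1-z_1^2)\operatorname{artanh}z_2}{2\delta}
=\frac{y_1-y_2}2-\delta^2\Big(\frac{y_1^3}3+y_1^2y_2-y_1y_2^2-\frac{y_2^3}3\Big)+O(\delta^4).$$

Here $\mathcal Au=u'-2u\tanh t$, and the functions $1,\mathcal A1,\mathcal At,\mathcal At^3$ are linearly independent. The perturbation argument of Lemma 4.1 therefore gives settled sources $S_1,S_2$ with different values of
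$$c_i=E\big[3S_i^2-2S_i^3\tanh S_i\big].$$
Symmetrizing their laws keeps them settled and does not change the $c_i$. Both $S$ and $\tanh S$ are then centered.

In (3), terms of degree zero or one in a source's own variable vanish because the source is settled. Those of degree two vanish by symmetry. Hence
$$\frac{\partial H}{\partial W_{12}}=\frac{\delta^2}{3}(c_2-c_1)+O(\delta^4),$$
which is nonzero for small $\delta>0$.

Finally, steerability cannot be dropped from the classification. Let $N=3$, $u=Wx$ and
$$y=(u_1+cu_2u_3,\ u_2,\ u_3),$$
with $W$ and $c$ trained. Each $u_j$, and hence each $\dot u_j$, is affine in every $y_i$ separately. It follows that $\partial_i^2V_i=0$, so ME is faithful for every regular output family. Yet for $c\ne0$ the level sets of $y_1$ are curved in the chart that makes those of $y_2$ flat for all $W$. In this model the second and third neurons have no private weights.

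## 6. CONCLUSION

We have determined the steerable models for which ME keeps the solutions of MMI for all sources. With a logistic output, or any other fixed sigmoid except arctan, they are the ratio models with frozen denominators. With arctan the denominators can be trained too, and so can hidden weights that move the features of a linear layer along quadratic vector fields. No regular finite-parameter family of output activations allows more. In particular, fixing diagonal weights, as suggested in [12], does not keep a layered network at its separating solution.

Two questions remain open. One is to find general conditions under which the separating points of a ratio model are maxima. The other is to classify the models that are faithful but not steerable, for which Lemma 4.1 still gives an exact test.

## 7. APPENDIX: PROOF OF LEMMA 4.2

Write $p=w_i$, $f_p=f_i(p,\cdot)$ and $n=N-1$. A curve always means an $i$-curve, for arbitrary values of the other weights.

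Fix $p^0$ and put $s=f_{p^0}$. By steerability there are $n$ derivatives $u_1,\dots,u_n$ of $f_p$ with respect to $p$ at $p^0$ such that $(s,u)$ is a chart near the given point. Parametrize the curves by $s$. By hypothesis, $u(s)$ is then polynomial of degree at most two.

We use the Schwarzian derivative [18]
$$\mathcal S(f)=(f''/f')'-\tfrac12(f''/f')^2 .$$
If $\dot f=q(f)$ along a curve, then $\mathcal S(f)$ changes at the rate $q'''(f)f'^2$. Here $q$ is quadratic, so $\mathcal S(f_p)$ does not depend on $p$. It vanishes at $p^0$. Thus, along every curve and for every $f=f_p$,
$$2f'f'''=3f''^2.\tag{6}$$

**Step 1: the curves are geodesics of a connection.** Fix a point $x$. For $e,\kappa\in\mathbb C^n$ put $\hat e=(1,e)$ and $\hat\kappa=(0,\kappa)$. Along a curve through $x$ with $u'=e$ and $u''=\kappa$, we have $u'''=0$, and so
$$\begin{aligned}
f'&=df(\hat e),\\
f''&=D^2f(\hat e,\hat e)+df(\hat\kappa),\\
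f'''&=D^3f(\hat e,\hat e,\hat e)+3D^2f(\hat e,\hat\kappa).
\end{aligned}$$
For each $p$, equation (6) is therefore a polynomial equation in $(e,\kappa)$. Let $\Xi\subset\mathbb C^n\times\mathbb C^n$ be the set of common solutions. We show that over generic $e$ it is the graph of a quadratic polynomial.

We need the following standard facts [20]. Projections of constructible sets are constructible. A constructible subset of $\mathbb C^n$ either lies in a proper algebraic subset or contains the complement of one. A function with constructible graph is rational off a proper algebraic subset. Also, no proper algebraic subset contains a nonempty open subset of $\mathbb R^n$.

By steerability, choose $p_1,\dots,p_n$ such that $ds,df_{p_1},\dots,df_{p_n}$ are independent at $x$. Then $|\kappa|\le C\sum_a|df_{p_a}(\hat\kappa)|$. With $r=1+|e|$, equation (6) for these $n$ functions gives $|\kappa|^2\le C(r^4+r^2|\kappa|)$. Hence
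$$|\kappa|\le C(1+|e|)^2\quad\text{on }\Xi,\tag{7}$$
where $C$ denotes constants that may depend on $x$.

By (7), the projection of $\Xi$ to the variable $e$ is closed. It is also constructible and contains the slopes of the curves, which form a real open set. So it is all of $\mathbb C^n$.

Next consider the unique real $e$ with $df_{p_a}(\hat e)=0$ for $a=1,\dots,n$. There (6) forces $f_{p_a}''=0$ for all $a$, and these equations determine $\kappa$. As the $p_a$ vary, these slopes $e$ fill a real open set. The set of $e$ with more than one $\kappa$ is constructible and misses this open set, so it lies in a proper algebraic subset.

Thus, off a proper algebraic subset of $\mathbb C^n$, the set $\Xi$ is the graph of a rational map $K_x$. By (7), $K_x$ is a polynomial of degree at most two. Since $\Xi$ is closed, $(e,K_x(e))\in\Xi$ for every $e$.

Curves with generic slope at $x$ occur for a dense set of weights. By continuity, all curves through $x$ therefore satisfy
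$$u''=K_x(u').$$
The coefficients of $K_x$ can be recovered by interpolation from the curves of finitely many weight vectors. So they are real and locally smooth in $x$.

Define a torsion-free connection $\nabla$ by the Christoffel symbols
$$\Gamma(\hat e,\hat e)=-(0,K_x(e)).$$
The curves are geodesics of $\nabla$ with affine parameter $s$, and $\nabla ds=0$.

**Step 2: the level sets are totally geodesic.** Let $f=f_p$. For $\kappa=K_x(e)$ we have $f''=\nabla df(\hat e,\hat e)$. By (6), this vanishes whenever $df(\hat e)=0$.

If $df$ is not proportional to $ds$, it follows that the quadratic form $\nabla df$ vanishes on $\ker df$. Such $p$ are dense, so the same holds for all $p$. Hence there is a unique smooth one-form $\beta=\beta_p$ with
$$\nabla df=\beta\otimes df+df\otimes\beta.\tag{8}$$

Put $A=\nabla\beta-\beta\otimes\beta$. Along a curve $\gamma$, equation (8) gives $f''/f'=2\beta(\gamma')$, so
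$$0=\mathcal S(f)=2A(\gamma',\gamma').$$
The directions $\gamma'$ fill an open set. Therefore $A$ is antisymmetric.

**Step 3: the tensor $A$ vanishes.** Write $\xi=df$, and use indices without summation. Differentiating (8) gives
$$\nabla_c\nabla_a\xi_b=A_{ca}\xi_b+A_{cb}\xi_a+2(\beta_c\beta_a\xi_b+\beta_c\beta_b\xi_a+\beta_a\beta_b\xi_c).$$
The last term is totally symmetric, so
$$(\nabla_c\nabla_a-\nabla_a\nabla_c)\xi_b=2A_{ca}\xi_b+A_{cb}\xi_a-A_{ab}\xi_c .$$
The left side is the curvature of $\nabla$ applied to $\xi$. At a fixed point it is a linear form in $\xi$ whose coefficients do not depend on $p$.

Let $a\ne c$. Taking $b=a$ and $b=c$ gives
$$A_{ca}\xi_a=\lambda(\xi),\qquad A_{ca}\xi_c=\tilde\lambda(\xi),$$
with linear forms $\lambda,\tilde\lambda$ independent of $p$. The homogeneous identity $\lambda(\xi)\xi_c=\tilde\lambda(\xi)\xi_a$ holds for an open set of directions $\xi$, hence for all. So $\lambda(\xi)=\alpha\xi_a$ for a constant $\alpha$.

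Thus $A_{ca}=\alpha$ whenever $\xi_a\ne0$, and by continuity for all $p$. At $p^0$ we have $\beta=0$ identically, because $\nabla ds=0$. Therefore $\alpha=0$, and $A=0$ for every $p$.

**Step 4: the chart.** Since $\nabla\beta=\beta\otimes\beta$ is symmetric, $\beta$ is closed. On a ball write $\beta=-d\log m$, with $m=1$ at the center, and put $\ell=mf$. Then
$$\nabla dm=m(\beta\otimes\beta-\nabla\beta)=0,$$
and by (8),
$$\nabla d\ell=m\,\nabla df+dm\otimes df+df\otimes dm=0 .$$

As $p$ varies, the differentials $df_p$ span the cotangent space. So do the differentials of the functions $m_p$ and $\ell_p$. Choose $N$ of these functions as a chart $\phi_i$. Their differentials are parallel, so $\nabla$ is the standard flat connection in this chart. Hence all $\ell_p$ and $m_p$ are affine, $f_p=\ell_p/m_p$, and the curves are straight.

Only finitely many choices enter the definitions of the chart $(s,u)$, the interpolation of $K_x$ and the chart $\phi_i$, and each is subject to an open condition. If the model depends smoothly on a further parameter $v$, the same choices work for nearby $v$, and $\phi_i$ depends smoothly on $v$. ∎

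## 8. REFERENCES

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Processing*, vol. 36, pp. 287–314, 1994.

[2] A. J. Bell and T. J. Sejnowski, "An information-maximization approach to blind separation and blind deconvolution," *Neural Computation*, vol. 7, pp. 1129–1159, 1995.

[3] J.-F. Cardoso, "Infomax and maximum likelihood for blind source separation," *IEEE Signal Processing Letters*, vol. 4, pp. 112–114, 1997.

[4] H. H. Yang and S. Amari, "Adaptive on-line learning algorithms for blind separation: maximum entropy and minimum mutual information," *Neural Computation*, vol. 9, pp. 1457–1482, 1997.

[5] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. on Signal Processing*, vol. 45, pp. 1712–1725, 1997.

[6] S. Amari and J.-F. Cardoso, "Blind source separation: semiparametric statistical approach," *IEEE Trans. on Signal Processing*, vol. 45, pp. 2692–2700, 1997.

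[7] H. Richard, L. Gresele, A. Hyvärinen, B. Thirion, A. Gramfort, and P. Ablin, "Modeling shared responses in neuroimaging studies through MultiView ICA," arXiv:2006.06635, 2020.

[8] W. K. Newey and D. G. Steigerwald, "Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models," *Econometrica*, vol. 65, pp. 587–599, 1997.

[9] H. H. Yang, S. Amari, and A. Cichocki, "Information-theoretic approach to blind separation of sources in non-linear mixture," *Signal Processing*, vol. 64, pp. 291–300, 1998.

[10] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. on Signal Processing*, vol. 47, pp. 2807–2820, 1999.

[11] L. B. Almeida, "MISEP: linear and nonlinear ICA based on mutual information," *Journal of Machine Learning Research*, vol. 4, pp. 1297–1318, 2003.

[12] F. J. Theis and E. W. Lang, "Maximum entropy and minimal mutual information in a nonlinear model," *Proc. ICA 2001*, 2001.

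[13] F. J. Theis, Ch. Bauer, and E. W. Lang, "Comparison of maximum entropy and minimal mutual information in a nonlinear setting," *Signal Processing*, vol. 82, pp. 971–980, 2002.

[14] S. Buchholz and B. Schölkopf, "Robustness of nonlinear representation learning," arXiv:2503.15355, 2025.

[15] M. Carandini and D. J. Heeger, "Normalization as a canonical neural computation," *Nature Reviews Neuroscience*, vol. 13, pp. 51–62, 2012.

[16] J. Ballé, V. Laparra, and E. P. Simoncelli, "Density modeling of images using a generalized normalization transformation," *Proc. ICLR*, 2016.

[17] P. McCullagh, "Möbius transformation and Cauchy parameter estimation," *Annals of Statistics*, vol. 24, pp. 787–808, 1996.

[18] V. Ovsienko and S. Tabachnikov, *Projective Differential Geometry Old and New*, Cambridge University Press, 2005.

[19] B. Shiffman, "Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball," *L'Enseignement Mathématique*, vol. 41, pp. 201–215, 1995.

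[20] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.
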